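# The Exact Minimax Constant for Epsilon Best Arm Identification in Spectral Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an ε-best arm among Gaussian arms whose means are smooth on a weighted graph. We determine the minimax performance on every graph, including its leading constant. Let $T$ be the characteristic time of the problem in which all means are equal. A fixed budget of $T\log(1/\delta)$ samples achieves accuracy $(1+o(1))\varepsilon$ with risk $\delta$ on every smooth problem. No sequential strategy with the same expected cost does better to first order. The error term vanishes as $\delta\to0$ and $\varepsilon^2T\to\infty$, at any relative speed and uniformly over all graphs.

If accuracy exactly $\varepsilon$ is required, a fixed budget costs at most a factor $O(\log^2(\varepsilon^2T))$, and some graphs force this factor. Finally, Track-and-Stop interrupted at a fixed time can lose a factor proportional to the number of arms. These results answer, in the minimax sense, the fixed-budget questions of Kocák and Garivier.

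## 1 Introduction

In a Gaussian *bandit model*, a learner repeatedly pulls one of $K$ arms, and arm $a$ returns an independent sample of $\mathcal N(\mu_a,1)$. At a stopping time $\tau$, the learner names an arm. This arm is *ε-best* if its mean is at least $\max_b\mu_b-\varepsilon$. A strategy is *$(\varepsilon,\delta)$-correct* if it names such an arm with probability at least $1-\delta$ on every admissible problem. At *fixed confidence* its cost is $\mathbb E_\mu[\tau]$, whereas a *fixed budget* $n$ requires $\tau\le n$ always.

Without structure, [Even-Dar *et al.*, 2006] and [Mannor and Tsitsiklis, 2004] showed that the worst-case cost is of order $K\varepsilon^{-2}\log(1/\delta)$. The leading constant came much later: [Hassidim *et al.*, 2020] attained it for $\delta\ge1/K$ and proved it optimal among elimination algorithms. For a single problem and $\delta\to0$, the fixed-confidence cost is given by a *characteristic time* [Garivier and Kaufmann, 2016; Degenne and Koolen, 2019]. Fixed-budget identification has no such problem-by-problem optimum in general [Carpentier and Locatelli, 2016; Degenne, 2023], which motivates minimax criteria [Komiyama *et al.*, 2022]. For a unique best arm, [Balagopalan *et al.*, 2026] relate the two settings up to logarithmic factors.

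*Spectral bandits* [Valko *et al.*, 2014] address sets of arms too large to be explored one by one. The arms are the vertices of a known graph with weights $w_{a,b}\ge0$ and Laplacian $\mathcal L$. For a known $R>0$, the admissible problems form the set

$$\mathcal M_R\triangleq\Big\{\mu\in\mathbb R^K:\ \mu^{\mathsf T}\mathcal L\mu=\tfrac12\sum_{a,b}w_{a,b}(\mu_a-\mu_b)^2\le R\Big\}.$$

[Kocák and Garivier, 2020; 2021] identified the characteristic time of this model and tracked the corresponding weights with the algorithm SpectralTaS. Their analysis fixes the graph and lets $\delta\to0$, and the algorithm pulls every arm. The second paper asks how such tracking performs when stopped at a given time, and what can be gained by using the budget. Finite-confidence bounds appear in [Thaker *et al.*, 2022], with near-optimality on particular families of problems. Results for general kernels [Camilleri *et al.*, 2021; Ma and Scarlett, 2026] leave logarithmic gaps.

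This paper gives the sharp minimax answer on every graph, at finite confidence and under a hard budget. Section 2 defines the complexity and states the results. Section 3 solves an auxiliary problem without structure, and Section 4 brings in the graph. Section 5 presents the optimal algorithm. Section 6 evaluates the constant on examples and proves the two negative results.

## 2 The Minimax Complexity of ε-BAI for Graph Bandits

We write $\Delta_K$ for the simplex, $\mathbf 1_a$ for the $a$-th basis vector, and $\|f\|_\omega^2=\sum_a\omega_af_a^2$. The letters $c,C$ denote positive universal constants that may change between occurrences. We often use the *truncation property*: applying a 1-Lipschitz function to every coordinate maps $\mathcal M_R$ into itself.

### 2.1 Characteristic Time and Characteristic Accuracy

**Definition 1** ([Kocák and Garivier, 2021]). The characteristic time is given by

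$$T^*_{R,\varepsilon}(\mu)^{-1}\triangleq\max_{i,\ \omega\in\Delta_K}\ \inf\Big\{\tfrac12\|\mu-\lambda\|_\omega^2:\ \lambda\in\mathcal M_R,\ \max_j\lambda_j-\lambda_i>\varepsilon\Big\},\tag{1}$$

where $i$ ranges over the ε-best arms of $\mu$.

**Definition 2.** For $\kappa>0$, the **characteristic accuracy** is

$$\varepsilon_R(\kappa)\triangleq\min_{\omega\in\Delta_K}\ \sup\big\{\|f\|_\infty:\ f\in\mathcal M_R,\ \|f\|_\omega\le\kappa\big\}.\tag{2}$$

**Remark.** *The original version of (1) has a weak inequality. This matters only when $\varepsilon$ equals $\max_{\lambda\in\mathcal M_R}(\lambda_j-\lambda_i)$ for some pair. Quantity (2) is a modulus of continuity in the sense of [Donoho, 1994], optimized over the weights. By scaling, its supremum is unchanged if we require $\|f\|_\omega<\kappa$. The supremum is therefore lower semicontinuous in $\omega$, and the minimum is attained.*

The next proposition gives a formula for $\varepsilon_R$ and shows that it inverts the characteristic time of the flat problem $\mu=\mathbf 0$.

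**Proposition 1.** *(i) With $\Omega=\operatorname{diag}(\omega)$ and $\omega$ ranging over the positive vectors of $\Delta_K$,*

$$\varepsilon_R(\kappa)^2=\inf_{\omega}\ \max_j\ \inf_{\gamma>0}\ (\kappa^2+\gamma R)\big[(\Omega+\gamma\mathcal L)^{-1}\big]_{jj}.$$

*(ii) If $T^*_{R,\varepsilon}(\mathbf 0)=2/\kappa^2$, then $4\le\varepsilon^2/\kappa^2\le2K$ and*

$$|\varepsilon_R(\kappa)-\varepsilon|\le3(\kappa/\varepsilon)^{2/3}\varepsilon .$$

*Proof.* (i) Mixing $\omega$ with a fraction $\alpha$ of the uniform weights multiplies the supremum in (2) by at most $(1-\alpha)^{-1/2}$, so positive weights suffice. By Lagrange duality, the largest feasible $f_j$ equals

$$\inf_{s,\gamma>0}\Big\{s(\kappa^2+\gamma R)+\tfrac1{4s}\big[(\Omega+\gamma\mathcal L)^{-1}\big]_{jj}\Big\}.$$

Minimizing over $s$ gives the formula.

(ii) Any alternative $\lambda$ in (1) can be translated and truncated into an alternative with sup-norm arbitrarily close to $\varepsilon/2$. Hence $\kappa\le\varepsilon/2$. Uniform weights give $\kappa^2\ge\varepsilon^2/(2K)$.

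A maximizer $(i,\omega)$ of (1) at $\mathbf 0$ satisfies

$$f\in\mathcal M_R,\quad f_i=0,\quad\|f\|_\omega<\kappa\quad\Longrightarrow\quad\|f\|_\infty\le\varepsilon.\tag{3}$$

Put $\alpha=(\kappa/\varepsilon)^{2/3}\le 2^{-2/3}$ and $\omega'=(1-\alpha)\omega+\alpha\mathbf 1_i$. If $f\in\mathcal M_R$ and $\|f\|_{\omega'}<\kappa$, then $|f_i|\le\kappa/\sqrt\alpha=\alpha\varepsilon$. Applying (3) to $\sqrt{1-\alpha}\,(|f|-|f_i|)_+$ gives

$$\|f\|_\infty\le\alpha\varepsilon+\varepsilon/\sqrt{1-\alpha}\le(1+3\alpha)\varepsilon.$$

Conversely, take any $\omega$ and form $\omega'$ in the same way. For each $t<1$, (1) provides $f\in\mathcal M_R$ with $\|f\|_{\omega'}\le\kappa$ and $\max f-f_i>t\varepsilon$. The vector $\sqrt{1-\alpha}\,f$ is feasible for $\omega$ in (2), and $|f_i|\le\alpha\varepsilon$. Thus $\varepsilon_R(\kappa)\ge(1-\alpha)^{3/2}\varepsilon\ge(1-3\alpha)\varepsilon$. □

### 2.2 Main Results

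**Theorem 2.** *Fix any graph, any $R>0$, a budget $n$, and $\delta,\eta\in(0,1)$. Set*

$$\kappa=\sqrt{\frac{2\log(1/\delta)}{n}},\qquad\varepsilon_*=\varepsilon_R(\kappa),\qquad d=\frac{\varepsilon_*^2}{\kappa^2}.$$

*Assume that $\varepsilon_*\le1$ and $D\triangleq\min\{d,\log(1/\delta)\}\ge C\eta^{-9}$. Then:*

*(i) Algorithm 1 has budget $n$ and is $((1+\eta)\varepsilon_*,\delta)$-correct.*

*(ii) Every $((1-\eta)\varepsilon_*,\delta)$-correct strategy has $\mathbb E_{\mathbf 0}[\tau]>n$.*

The number $d\in[1,K]$ acts as an effective number of arms, and $K$ itself appears in no condition. By Proposition 1, the best accuracy available from $T^*_{R,\varepsilon}(\mathbf 0)\log(1/\delta)$ samples is $(1+O(D^{-1/9}))\varepsilon$. To first order in accuracy, the flat problem is therefore the hardest, and sequential stopping brings no gain.

A small change of accuracy can correspond to a large change of budget. The next theorem gives the worst-case price of a deadline when $R$ and $\varepsilon$ are both kept exact.

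**Theorem 3.** *(i) Let $0<\varepsilon\le1$, $\delta\le1/2$ and $T=T^*_{R,\varepsilon}(\mathbf 0)>0$. On every graph, some $(\varepsilon,\delta)$-correct strategy has budget*

$$C\,T\log^2(\varepsilon^2T)\log(1/\delta)=O\big(T\log^2K\,\log(1/\delta)\big).$$

*(ii) Take the complete graph with weights $1/K$, with $K$ large enough, $\varepsilon=1$ and $R=(1-K^{-1/3})^2$. For all small enough $\delta$, every $(\varepsilon,\delta)$-correct strategy needs a budget of at least*

$$c\,\log^2K\ \sup_{\mu\in\mathcal M_R}T^*_{R,\varepsilon}(\mu)\ \log(1/\delta).$$

If $T=0$, one arm is ε-best for all of $\mathcal M_R$ and no sample is needed. Our last result concerns the strategy that follows the estimated optimal weights.

**Theorem 4.** *Take the complete graph with weights $1/K$, with $K\ge34$, $\varepsilon=1$ and $R=9/16$. A budget $C\log(1/\delta)$ suffices for every $\delta\le1/2$. However, the sampling rule of SpectralTaS stopped at time $n$, followed by any recommendation rule, has worst-case error probability at least $\exp(-n/K-o(n))$.*

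## 3 Selection Problem Without Structure

Our strategies use the graph to construct a distribution under which good arms are not too rare. This section shows how to extract one of them.

**Theorem 5.** *Let $\pi$ be a distribution on at most $m\ge2$ arms, let $p,h\in(0,1]$, and let $\ell\ge1$. There is a procedure $\mathrm{Select}(\pi,p,h,\ell)$ with budget*

$$C\ell\,(p^{-1}+\log^2m)/h^2$$

*such that, whenever $\pi\{a:\mu_a\ge\theta\}\ge p$, its output has mean at least $\theta-h$ with probability at least $1-2e^{-\ell}$. The procedure does not know $\theta$.*

The procedure is a form of sequential halving [Even-Dar *et al.*, 2006; Karnin *et al.*, 2013]. Related quantile guarantees appear in [Grossman and Moshkovitz, 2016; Gong and Sellke, 2023; Zhao *et al.*, 2023]. We need a version in which no logarithm multiplies $p^{-1}$.

We use Gaussian concentration [Boucheron *et al.*, 2013, Theorem 5.5]: a $b$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2b^2/2}$ for all real $s$.

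### 3.1 Loss of One Halving Round

Consider $k=2^S$ *slots*, each holding an arm, with repetitions allowed. Suppose that at least $g>0$ slots have mean at least $\theta$. In round $r=0,\dots,S-1$, each of the $k_r=k2^{-r}$ remaining slots receives $t_r$ fresh samples, and the empirically better half is kept. Define

$$g_r=\big\lceil\min\{g(3/4)^r,\ k_r/2\}\big\rceil,$$

and let $\theta_r$ be the $g_r$-th largest true mean among the remaining slots. Then $\theta_0\ge\theta$, and $\theta_S$ is the mean of the winner.

**Lemma 6.** *Consider the root mean square estimation error of round $r$ over the $g_r$ truly best remaining slots, and over all remaining slots. If $Z_r$ is the larger of the two, then $\theta_r-\theta_{r+1}\le4Z_r$.*

*Proof.* Call a slot accurate if its error is at most $2Z_r$ in absolute value. By Markov's inequality, at least three quarters of each of the two sets are accurate. In particular, at least $\lceil3g_r/4\rceil\ge g_{r+1}$ accurate slots have mean at least $\theta_r$. If all of them survive, then $\theta_{r+1}\ge\theta_r$.

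Otherwise, every survivor has empirical mean at least $\theta_r-2Z_r$. At least $\lceil k_r/4\rceil\ge g_{r+1}$ survivors are accurate, and their means are at least $\theta_r-4Z_r$. □

### 3.2 Proof of Theorem 5

Given the past, $Z_r$ is a $(t_rg_r)^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt{2/t_r}$. Multiplying the conditional moment bounds and using Lemma 6, we get with probability at least $1-e^{-\ell}$

$$\theta-\theta_S\le4\sum_r\sqrt{2/t_r}+4\Big(2\ell\sum_r\frac1{t_rg_r}\Big)^{1/2}.\tag{4}$$

Since $k_r/g_r\le\max\{(k/g)(2/3)^r,2\}$, we have $\Gamma\triangleq\sum_r\sqrt{k_r/g_r}\le6\sqrt{k/g}+2S$. Choose

$$t_r=\Big\lceil\frac{1600}{h^2}\Big((3/2)^r+\frac{\ell\,\Gamma}{\sqrt{k_rg_r}}\Big)\Big\rceil.$$

The right side of (4) is then at most $4\sqrt2\,(6+1)h/40\le h$. The number of samples is at most $2k+1600(4k+\ell\Gamma^2)/h^2$.

It remains to fill the slots.

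- If $\ell\ge m$, give $\lceil m\pi_a\rceil$ slots to arm $a$, pad arbitrarily to the next power of two, and take $g=pm$. Here $k\le4m$.
- If $\ell<m$, let $k$ be the least power of two with $k\ge8\ell/p$, draw the slots independently from $\pi$, and take $g=pk/2$. By the Chernoff bound, at least $g$ slots have mean at least $\theta$, except with probability at most $e^{-pk/8}\le e^{-\ell}$.

In both cases $k\le16\min\{\ell,m\}/p$ and $k/g\le4/p$. Hence $\Gamma^2\le C(p^{-1}+\log^2m)$, which gives the stated budget. □

## 4 Identification Problem with Structure

We first prove the lower bound of Theorem 2. We then reduce the optimal weights to a small support, and combine this reduction with Theorem 5.

### 4.1 Proof of Theorem 2(ii)

Suppose that $\mathbb E_{\mathbf 0}[\tau]\le n$, and put $\alpha=\eta/4$. Let $N_a$ count the pulls of arm $a$, and choose $\omega\in\Delta_K$ with $n\omega_a\ge\mathbb E_{\mathbf 0}[N_a]$. Let $\pi$ be the law of the answer under $\mathbf 0$.

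Apply (2) to $\omega'=(1-\alpha)\omega+\alpha\pi$. We obtain $f\in\mathcal M_R$ with $\|f\|_{\omega'}\le\kappa$ and $\max f\ge(1-\alpha)\varepsilon_*$. Let $E$ be the event that the answer $a$ satisfies $f_a\le\alpha\varepsilon_*$. Markov's inequality gives

$$\mathbb P_{\mathbf 0}(E)\ge1-\frac1{\alpha^3d}\ge1-\alpha.$$

In the problem $\lambda=(1-2\alpha)f$, such an answer is suboptimal by at least $(1-2\alpha)^2\varepsilon_*>(1-\eta)\varepsilon_*$. Thus $\mathbb P_\lambda(E)\le\delta$.

By [Kaufmann *et al.*, 2016, Lemma 1], $\frac12\sum_a\mathbb E_{\mathbf 0}[N_a]\lambda_a^2$ is at least the binary relative entropy between $\mathbb P_{\mathbf 0}(E)$ and $\mathbb P_\lambda(E)$. Therefore

$$(1-\alpha)\log\frac1\delta-\log2\ \le\ \frac{n\kappa^2}2\,\frac{(1-2\alpha)^2}{1-\alpha}\ \le\ (1-2\alpha)\log\frac1\delta .$$

This contradicts $\log(1/\delta)\ge C\eta^{-9}$. □

### 4.2 Sparse Weights

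We use the following deterministic sparsification theorem of [Cohen *et al.*, 2016]. Let $x_1,\dots,x_K$ be Euclidean vectors with $\|\sum_ax_ax_a^{\mathsf T}\|_{\rm op}\le1$ and $\sum_a\|x_a\|^2\le d$, where $d\ge1$. For $\alpha\in(0,1)$, there are coefficients $s_a\ge0$, at most $Cd/\alpha^2$ of them nonzero, such that $\|\sum_a(s_a-1)x_ax_a^{\mathsf T}\|_{\rm op}\le\alpha$.

**Lemma 7.** *Let $V$ be a subspace of $\mathbb R^K$, let $d\ge1$, and let $\alpha\in(0,1)$. Suppose that every $f\in V\cap\mathcal M_R$ with $\|f\|_\omega<\kappa$ has $\|f\|_\infty\le\kappa\sqrt d$. Then some $\tilde\omega\in\Delta_K$, supported on at most $Cd/\alpha^2$ arms, satisfies*

$$(1-\alpha)\|f\|_\omega^2\le(1+\alpha)\|f\|_{\tilde\omega}^2+\alpha\kappa^2\qquad\text{for all }f\in V\cap\mathcal M_R.$$

*Proof.* On $V$, put $\|f\|_H^2=\|f\|_\omega^2+\kappa^2f^{\mathsf T}\mathcal Lf/R$. The assumption and homogeneity give $\|f\|_\infty\le\sqrt d\,\|f\|_H$. Hence $\|\cdot\|_H$ is a Euclidean norm, and $f_a=\langle\varphi_a,f\rangle_H$ with $\|\varphi_a\|_H^2\le d$.

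Set $x_a=\sqrt{\omega_a/2}\,(\varphi_a,1)\in V\oplus\mathbb R$. Then $\sum_a\|x_a\|^2\le d$ and

$$\sum_a\langle x_a,(f,t)\rangle^2=\tfrac12\|f+t\|_\omega^2\le\|f\|_H^2+t^2.$$

Apply the cited theorem with accuracy $\alpha/2$. Testing on $(0,1)$ gives $|\sum_as_a\omega_a-1|\le\alpha$. Testing on $(f,0)$ gives

$$\sum_as_a\omega_af_a^2\ge\|f\|_\omega^2-\alpha\|f\|_H^2\ge(1-\alpha)\|f\|_\omega^2-\alpha\kappa^2.$$

Take $\tilde\omega_a$ proportional to $s_a\omega_a$. □

### 4.3 Proof of Theorem 3(i)

Put $\kappa^2=2/T$, $d=\varepsilon^2/\kappa^2\in[4,2K]$ and $\ell=\log(5/\delta)$. Take $(i,\omega)$ as in (3). Lemma 7 with $V=\{f:f_i=0\}$ and $\alpha=1/4$ gives weights $\tilde\omega$ on at most $Cd$ arms such that

$$f\in\mathcal M_R,\quad f_i=0,\quad\|f\|_{\tilde\omega}\le\kappa/2\quad\Longrightarrow\quad\|f\|_\infty\le\varepsilon.\tag{5}$$

Let $y_j=2^j\kappa/4$, and let $J\le C\log d$ be the least integer with $y_J\ge\varepsilon$. The strategy has three steps.

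1. For $0\le j<J$, let $b_j=\mathrm{Select}(\tilde\omega,\ 4^{-j}/(2J),\ y_j/2,\ \ell)$.
2. Let $b=\mathrm{Select}(\pi,\ 1/J,\ \kappa/16,\ \ell)$, where $\pi$ is uniform on the list $(b_j)$.
3. Pull $b$ and $i$ each $\lceil C\ell/\kappa^2\rceil$ times, so that $\mu_b-\mu_i$ is estimated with error below $\kappa/32$ with probability at least $1-e^{-\ell}$. Return $b$ if the estimate is at least $\kappa/32$, and $i$ otherwise.

Step 1 costs at most

$$\sum_{j<J}\frac{C\ell\,(4^jJ+\log^2d)}{4^j\kappa^2}\le\frac{C\ell\log^2d}{\kappa^2}.$$

The other two steps cost at most $C\ell J/\kappa^2$, so the budget is as claimed.

Let $\theta=\max\mu-\varepsilon$. When Step 3 is accurate, the answer is at least as good as $i$. This settles the case $\mu_i\ge\theta$.

Suppose now that $\mu_i<\theta$. Apply (5) to $(\mu-\theta')_+$ for $\theta'\in[\mu_i,\theta)$, and let $\theta'\uparrow\theta$. It follows that $f=(\mu-\theta)_+$ has $\|f\|_{\tilde\omega}\ge\kappa/2$. Since $f\le y_J$,

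$$\frac{\kappa^2}4\le y_0^2+\sum_{j<J}4y_j^2\,\tilde\omega\{f>y_j\},\qquad\text{so}\qquad\sum_{j<J}4^j\,\tilde\omega\{f>y_j\}\ge\frac34 .$$

Hence some $j$, depending only on $\mu$, has $\tilde\omega\{f>y_j\}\ge4^{-j}/(2J)$. By Theorem 5, outside an event of probability at most $5e^{-\ell}=\delta$, we have $\mu_{b_j}\ge\theta+\kappa/8$, then $\mu_b\ge\theta+\kappa/16$, and Step 3 is accurate. In that case the strategy returns $b$, which is ε-best. □

## 5 Algorithm

To reach the exact constant, we spend almost the whole budget on a single pass and then make a cheap selection among its survivors. This plan is that of [Hassidim *et al.*, 2020]. On a graph, individual arms may receive too few samples to be ranked, so we rank them by the Laplacian-regularized estimator of [Valko *et al.*, 2014].

We regularize so little that the bias does not affect the leading constant. The resulting estimator need not be uniformly accurate, and the best arm need not survive. The truncation property will show that a sufficient *mass* of good arms does survive.

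We use the notation of Theorem 2, with $\alpha=\eta/10$ and $\ell=\log(5/\delta)$.

### 5.1 Sampling Rule

Let $\omega$ attain (2), and obtain $\tilde\omega$ from Lemma 7 with $V=\mathbb R^K$. In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are weighted by $\tilde\omega$. We have $(1+\alpha)(1+4\alpha)^2+\alpha\le(1-\alpha)(1+7\alpha)^2$. Lemma 7, followed by (2) for $f/(1+7\alpha)$, therefore gives

$$f\in\mathcal M_R,\quad\|f\|\le(1+4\alpha)\kappa\quad\Longrightarrow\quad\|f\|_\infty\le(1+7\alpha)\varepsilon_*.\tag{6}$$

Put $n_1=(1-2\alpha)n$. Pull arm $a$ exactly $\lceil n_1\tilde\omega_a\rceil$ times, and let $Y_a$ be its empirical mean (zero if it is not pulled). Compute

$$\hat\mu=\arg\min_f\ \|f-Y\|^2+\gamma f^{\mathsf T}\mathcal Lf,\qquad\gamma=\alpha^2\kappa^2/R.\tag{7}$$

### 5.2 Recommendation Rule

Set

$$\beta=\frac{32}{\alpha^4D}<1,\qquad p=\frac{\alpha^2}{64\beta d}=\frac{\alpha^6D}{2048\,d}\le\frac12 .$$

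We keep the top $\beta$-fraction of $\tilde\omega$ according to $\hat\mu$. Precisely, choose a threshold $s$ and $u\in[0,1]^K$ such that $u_a=1$ when $\hat\mu_a>s$, $u_a=0$ when $\hat\mu_a<s$, and $\sum_a\tilde\omega_au_a=\beta$. Then define

$$\pi_a=\tilde\omega_au_a/\beta.\tag{8}$$

**Algorithm 1** SmoothAndSelect

1. **Input:** Laplacian $\mathcal L$, smoothness $R$, budget $n$, risk $\delta$, tolerance $\eta$.
2. Compute the sparse weights $\tilde\omega$, and pull each arm $\lceil n_1\tilde\omega_a\rceil$ times.
3. Compute $\hat\mu$ by (7) and $\pi$ by (8).
4. **Output** $\mathrm{Select}(\pi,p,\alpha\varepsilon_*,\ell)$, run on fresh samples.

### 5.3 Proof of Theorem 2(i)

Products of vectors below are coordinatewise.

**Lemma 8.** *We have $\hat\mu=\mu+b+\zeta$, where $b$ is deterministic, $\|b\|\le\alpha\kappa$, and $\zeta$ is a centered Gaussian vector. For a fixed vector $g$, each of the following holds with probability at least $1-e^{-\ell}$:*

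$$\langle g,\zeta\rangle\ge-(1+2\alpha)\kappa\|g\|,\tag{9}$$

$$\|g\zeta\|\le\frac{2\varepsilon_*}{\alpha\sqrt D}\|g\|+(1+2\alpha)\kappa\|g\|_\infty.\tag{10}$$

*Proof.* Let $\tilde\Omega=\operatorname{diag}(\tilde\omega)$ and $Q=\tilde\Omega+\gamma\mathcal L$. By (6), $f^{\mathsf T}Qf\le\alpha^2\kappa^2$ implies $\|f\|_\infty\le2\varepsilon_*$. Hence $Q$ is invertible and $(Q^{-1})_{aa}\le4d/\alpha^2$.

We have $\hat\mu=Q^{-1}\tilde\Omega Y$. Its mean $\mu+b$ minimizes (7) with $Y$ replaced by $\mu$. Comparing with $f=\mu$ gives $\|b\|^2\le\gamma R=\alpha^2\kappa^2$. Moreover,

$$\operatorname{Cov}(\zeta)\preceq Q^{-1}\tilde\Omega Q^{-1}/n_1\preceq Q^{-1}/n_1.$$

Since $n_1\ge n/2\ge D/\kappa^2$ and $\tilde\Omega\preceq Q$, this yields

$$\operatorname{Var}(\zeta_a)\le\frac{4\varepsilon_*^2}{\alpha^2D},\qquad\operatorname{Cov}(\tilde\Omega^{1/2}\zeta)\preceq\frac{I}{n_1}.$$

Thus $\langle g,\zeta\rangle$ has variance at most $\|g\|^2/n_1$. Also, $\|g\zeta\|$ has mean at most $2\varepsilon_*\|g\|/(\alpha\sqrt D)$, and it is a $\|g\|_\infty/\sqrt{n_1}$-Lipschitz function of a standard Gaussian vector. Both claims follow from Gaussian concentration, because

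$$\frac{2\ell}{n_1}\le\frac{1+\alpha}{1-2\alpha}\,\kappa^2\le(1+2\alpha)^2\kappa^2.\qquad\square$$

The next lemma is the central step. It uses only three random events, whatever the number of arms.

**Lemma 9.** *Let $\theta=\max\mu-(1+8\alpha)\varepsilon_*$. With probability at least $1-3e^{-\ell}$,*

$$\pi\{a:\mu_a\ge\theta-\alpha\varepsilon_*\}\ge p.$$

*Proof.* By truncation, $f=(\mu-\theta)_+$ belongs to $\mathcal M_R$. It has $\|f\|_\infty=(1+8\alpha)\varepsilon_*\le2\varepsilon_*$, so (6) forces

$$\|f\|>(1+4\alpha)\kappa.\tag{11}$$

We work on the event that (9) holds for $g=f$, and that (10) holds for $g=f$ and for the constant vector $g=1$.

*Case $s\ge\theta$.* Every arm charged by $\pi$ has $\hat\mu_a\ge\theta$. Moreover,

$$\|\hat\mu-\mu\|\le(1+3\alpha)\kappa+\frac{2\varepsilon_*}{\alpha\sqrt D}\le\frac{4\varepsilon_*}{\alpha\sqrt D}.$$

Markov's inequality gives $\pi\{\mu<\theta-\alpha\varepsilon_*\}\le16/(\beta\alpha^4D)=1/2$, which suffices.

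*Case $s<\theta$.* Let $G=\{a:\mu_a>\theta,\ \hat\mu_a>\theta\}$. Then $u=1$ on $G$. By (9) and (11),

$$\langle f,\hat\mu-\theta\rangle=\|f\|^2+\langle f,b\rangle+\langle f,\zeta\rangle\ge\|f\|\big(\|f\|-(1+3\alpha)\kappa\big)\ge\alpha\kappa\|f\|.$$

Only the arms of $G$ contribute positively to the left side. By Cauchy–Schwarz, (10) and (11),

$$\langle f,\hat\mu-\theta\rangle\le\sqrt{\tilde\omega(G)}\,\big(\|f^2\|+\|fb\|+\|f\zeta\|\big)\le\sqrt{\tilde\omega(G)}\,(2+2+4)\,\varepsilon_*\|f\|.$$

Together these give $\tilde\omega(G)\ge\alpha^2/(64d)$, that is, $\pi(G)\ge p$. □

Now apply Theorem 5 conditionally on the first pass. With probability at least $1-5e^{-\ell}=1-\delta$, the output has mean at least

$$\theta-2\alpha\varepsilon_*=\max\mu-(1+\eta)\varepsilon_*.$$

To count samples, note that $n=2d\log(1/\delta)/\varepsilon_*^2\ge2dD$. The first pass uses at most $n_1+Cd/\alpha^2\le(1-\alpha)n$ samples. The selection uses at most

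$$\frac{C\ell}{\alpha^2\varepsilon_*^2}\Big(\frac1p+\log^2\frac{Cd}{\alpha^2}\Big)\le Cn\Big(\frac1{\alpha^8D}+\frac{\log^2d}{\alpha^2d}\Big).$$

This is at most $\alpha n$ when the constant in the assumption $D\ge C\eta^{-9}$ is large enough. □

## 6 Examples

### 6.1 Explicit Constants

**Corollary 1.** *The minimax accuracy $\varepsilon_*$ of Theorem 2 takes the following values.*

*(i) For the graph without edges, $\varepsilon_*^2=2K\log(1/\delta)/n$ and $d=K$.*

*(ii) For a vertex-transitive graph with Laplacian eigenvalues $\Lambda_1,\dots,\Lambda_K$,*

$$\varepsilon_*^2=\inf_{\gamma>0}\ (\kappa^2+\gamma R)\sum_{k=1}^K\frac1{1+\gamma K\Lambda_k}.$$

*(iii) For the path with unit weights, in the regime $R/K\ll\kappa^2\ll RK$, we have $d\to\infty$ and*

$$\varepsilon_*\sim\big(2RK\log(1/\delta)/n\big)^{1/4}.$$

*Proof.* (i) The supremum in (2) equals $\kappa/\sqrt{\min_a\omega_a}$.

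(ii) The minimizers of (2) are the weights with $\|f\|^2_\omega>\kappa^2$ for all $f\in\mathcal M_R$ such that $\|f\|_\infty>\varepsilon_*$. This set is convex and invariant under automorphisms, so it contains the uniform weights. The matrix in Proposition 1(i) then has constant diagonal, which we compute from its trace.

(iii) Put weight $t$ on each endpoint and spread the remaining $1-2t$ uniformly. A feasible $f$ satisfies

$$2f_j^2\le f_1^2+f_K^2+\sum_a|f_{a+1}^2-f_a^2|\le\frac{\kappa^2}t+2\kappa\sqrt{\frac{RK}{1-2t}}.$$

Letting $t\to0$ slowly gives $\varepsilon_*^2\le(1+o(1))\kappa\sqrt{RK}$.

Conversely, let $z=\sqrt{R/K}/\kappa\to0$, $A^2=\kappa\sqrt{RK}/(1+z)$ and $f^j_a=Ae^{-z|a-j|}$. Each $f^j$ has smoothness at most $2A^2\tanh(z/2)\le R$. For any $\omega$, the average of $\|f^j\|_\omega^2$ over $j$ is at most $A^2\coth(z)/K\le\kappa^2$. Hence $\varepsilon_*\ge A$. □

In case (i), the minimax cost is $(2+o(1))K\varepsilon^{-2}\log(1/\delta)$ among all strategies, as $K\to\infty$ and $\delta\to0$ at any relative speed. On the path, which is the graph used in the experiment of [Kocák and Garivier, 2021], it is $(2+o(1))RK\varepsilon^{-4}\log(1/\delta)$.

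### 6.2 Complete Graph: Proof of Theorem 3(ii)

From now on, the graph is complete with weights $1/K$, and $\varepsilon=1$. Then $\lambda^{\mathsf T}\mathcal L\lambda=\sum_a(\lambda_a-\bar\lambda)^2\le\sum_a\lambda_a^2$, where $\bar\lambda$ is the average of $\lambda$. For $R=(1-\rho)^2$ with $\rho\in(0,1)$, we claim that

$$T^*_{R,1}(\mu)\le8/\rho^2\qquad\text{for every }\mu.\tag{12}$$

Indeed, put weight $1/2$ on a best arm $i$ and spread the rest uniformly. An alternative has $\max\lambda\le\bar\lambda+1-\rho$, and so $\bar\lambda-\lambda_i>\rho$. Thus $h=\lambda-\mu$ satisfies $\bar h-h_i>\rho$, and $\|h\|_\omega^2\ge(h_i^2+\bar h^2)/2\ge\rho^2/4$.

The lower bounds use rewards that slowly deteriorate as an arm is pulled. This idea, and the squared logarithm it produces, come from the infinite-armed problem of [Gong and Sellke, 2023]. Here we must also respect the spectral constraint.

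We may assume that a strategy uses exactly $n$ samples. Given a bounded measurable function $x$ on $[0,1]$, let $\mathbb Q$ be the environment in which the $r$-th pull of any arm has law $\mathcal N(x_r,1)$, where $x_r=n\int_{(r-1)/n}^{r/n}x$.

**Lemma 10.** *Fix $v>0$. Suppose that, with $\mathbb Q$-probability at least $1/2$, the final counts $N$ and the answer $i$ admit some $\lambda\in\mathcal M_R$ for which $i$ is not ε-best and*

$$\sum_a\int_0^{N_a/n}(x(u)-\lambda_a)^2\,du\le v.$$

*Then the worst-case error probability is at least $\exp(-nv/2-o(n))$, where the remainder depends only on $K,v,n$.*

*Proof.* Some such value of $(N,i)$ has $\mathbb Q$-probability at least $q=1/(2K(n+1)^K)$. Fix it, together with its $\lambda$. Draw all noise variables $\xi_{a,r}$ in advance. On the event that this value occurs,

$$\log\frac{d\mathbb Q}{d\mathbb P_\lambda}=\sum_a\sum_{r\le N_a}\frac{(x_r-\lambda_a)^2}2+\sum_a\sum_{r\le N_a}(x_r-\lambda_a)\xi_{a,r}.$$

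By Jensen's inequality, the first sum is at most $nv/2$. Since $N$ is fixed, the second is a centered Gaussian variable of variance at most $nv$. It exceeds $\sqrt{2nv\log(2/q)}$ with probability at most $q/2$. The error probability under $\lambda$ is therefore at least

$$\tfrac q2\exp\big(-nv/2-\sqrt{2nv\log(2/q)}\big).\qquad\square$$

Let $\rho=K^{-1/3}$, $\Lambda=\log(1/\rho)$, $u_0=\sqrt\rho$ and $u_1=\Lambda^{-2}$. For large $K$, we have $u_0<u_1<1$ and $z\triangleq3\rho/\log(u_1/u_0)\le9\rho/\Lambda$. Define

$$y(u)=\begin{cases}0&u\le u_0,\\-z\log(u/u_0)&u_0\le u\le u_1,\\-3\rho&u\ge u_1,\end{cases}\qquad x=(uy)'.$$

Then $|x-y|\le z$. Differentiating in $u$ shows that, for every real $t$,

$$\int_0^u(x-t)^2=\int_0^u(x-y)^2+u\,(y(u)-t)^2.\tag{13}$$

Given $(N,i)$, let $j$ be a least pulled arm other than $i$. Set $\lambda_i=-3\rho$, $\lambda_j=1-2\rho$, and $\lambda_a=y(N_a/n)$ for all other arms. Arm $i$ is not 1-best in $\lambda$. At most $\rho^{-1/2}$ arms have $N_a/n>u_0$, so for large $K$

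$$\sum_a\lambda_a^2\le(1-2\rho)^2+9\rho^2(1+\rho^{-1/2})\le(1-\rho)^2=R.$$

By (13), Lemma 10 applies with

$$v=z^2+9\rho^2u_1+\frac{(1+\rho)^2}{K-1}\le\frac{C\rho^2}{\log^2K}.$$

For small $\delta$, the budget must therefore be at least $c\rho^{-2}\log^2K\,\log(1/\delta)$. Comparison with (12) completes the proof. □

### 6.3 Complete Graph: Proof of Theorem 4

For $R=9/16$, (12) gives $T^*_{R,1}\le128$. The first claim follows from Theorem 3(i).

For the second claim, let $\omega(t)$ be the weights of any maximizer of (1) at the empirical means of time $t$. SpectralTaS tracks their cumulative sums. With the standard exploration level $(K^2+t)^{-1/2}/2$, [Garivier and Kaufmann, 2016, Lemma 7] gives

$$N_a(t)\ge\sqrt{t+K^2}-2K,\qquad\Big|N_a(t)-\sum_{s<t}\omega_a(s)\Big|\le K(1+\sqrt t).\tag{14}$$

**Lemma 11.** *There is $r_0>0$ such that, if $\|\mu\|_\infty\le r_0$, every maximizer $(i,\omega)$ of (1) has $\mu_i=\max\mu$ and $\omega_a\le2/K$ for all $a\ne i$.*

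*Proof.* Let

$$F_{ij}(\omega,\mu)=\min\{\|\lambda-\mu\|_\omega^2:\ \lambda\in\mathcal M_R,\ \lambda_j-\lambda_i\ge1\}.$$

The constraints are strictly feasible because $R>1/2$. Hence (1) maximizes $\min_{j\ne i}F_{ij}/2$. The feasible set is compact modulo constants, so $F_{ij}$ is continuous. For positive $\omega$, its minimizer $\lambda^j$ is unique and continuous in $(\omega,\mu)$.

First take $\mu=\mathbf 0$ and a maximizer $\omega$ for answer $i$. By concavity and symmetry, averaging its coordinates outside $i$ gives another maximizer $\bar\omega$. Call its weights $\beta$ at $i$ and $q\le1/(K-1)$ elsewhere. The optimal value of $\min_jF_{ij}$ is at least $1/64$. Testing $\lambda=(\mathbf 1_j-\mathbf 1_i)/2$ gives $\beta+q\ge1/16$, and so $\beta>q$. Also $q>0$, since otherwise a translation would give value zero.

The optimality conditions for $\lambda=\lambda^j$ at $\bar\omega$ read

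$$\bar\omega_a\lambda_a+\gamma(\lambda_a-\bar\lambda)=\sigma\,(\mathbf 1_j-\mathbf 1_i)_a,$$

with $\gamma\ge0$, and with $\sigma>0$ because $\lambda\ne0$. Solving for $\lambda_a$ and summing gives

$$\bar\lambda\sum_a\frac{\bar\omega_a}{\bar\omega_a+\gamma}=\frac\sigma{q+\gamma}-\frac\sigma{\beta+\gamma}>0.$$

Thus the arms outside $\{i,j\}$ share a value $z\ge0$, and $\lambda_j=y>z$. The conditions also give $\sum_a\bar\omega_a\lambda_a=0$, so $\lambda_i<0$. Finally,

$$F_{ij}(\bar\omega,\mathbf 0)\le F_{ij}(\omega,\mathbf 0)\le\|\lambda^j\|_\omega^2=F_{ij}(\bar\omega,\mathbf 0)+(\omega_j-q)(y^2-z^2).$$

Hence $\omega_j\ge q$ for all $j\ne i$, which means that $\omega=\bar\omega$.

By compactness, maximizers at small $\mu$ are close to maximizers at $\mathbf 0$. For small $r_0$ they therefore satisfy $\omega_a\le2/K$ for $a\ne i$. By the signs found above, they also satisfy

$$\omega_k(\lambda_k^j-\mu'_k)-\omega_i(\lambda_i^j-\mu'_i)>0$$

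for all $j,k\ne i$ and $\|\mu'\|_\infty\le r_0$, where $\lambda^j$ is computed at $(\omega,\mu')$. This expression is half the derivative of $F_{ij}(\omega,\cdot)$ in the direction $\mathbf 1_i-\mathbf 1_k$.

If $\mu_k>\mu_i$, exchanging these two coordinates would thus increase every $F_{ij}$ strictly. By symmetry, $k$ would be a strictly better answer than $i$ in (1), a contradiction. □

Take $x(u)=-ru$ with $0<r\le r_0$. Under $\mathbb Q$, the empirical mean of an arm after $N$ pulls has expectation $-rN/(2n)$. By a union bound, with probability tending to one it lies within $n^{-1/20}$ of this value, for all arms and all $N\in[n^{1/5},n]$. By (14), this covers all times $t\ge\sqrt n$ when $n$ is large.

At these times Lemma 11 applies, and any empirically best arm $a$ has

$$N_a(t)\le\min_bN_b(t)+4n^{19/20}/r\le n/K+4n^{19/20}/r.$$

Once an arm's count exceeds this last bound, its weight stays at most $2/K$. By (14), every final count is at most $3n/K+o(n)$.

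Whatever the answer $i$, take $\lambda=0.51(\mathbf 1_j-\mathbf 1_i)$ for some $j\ne i$. This problem lies in $\mathcal M_R$, and $i$ is not 1-best in it. Its cost in Lemma 10 is at most

$$(6/K+o(1))(0.51+r)^2+r^2,$$

which is at most $2/K$ for small $r$ and large $n$. Lemma 10 with $v=2/K$ completes the proof. □

## 7 Conclusion and Open Problems

On every graph, the characteristic time of the flat problem gives the minimax accuracy of ε-best arm identification with its exact leading constant, and a fixed budget attains it. When no slack in accuracy is allowed, the worst-case price of a deadline is $\Theta(\log^2K)$. Following the estimated optimal weights can be far worse, because an arbitrarily small drift keeps changing the arm being certified.

Several questions remain. We have not optimized the error term $D^{-1/9}$, and its true order is unknown. Theorem 3 determines the price of a deadline over all graphs, but not on each graph separately. Finally, Algorithm 1 is tuned to $n$ and $\delta$. Can a strategy that does not know the budget reach the same constant?
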